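# Production costs and the price of stability with multiple submodular buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pricing game in which $n$ sellers each offer one item, in unlimited supply, to $m$ buyers with submodular valuations. Borodin and Rakheja showed that when production is free, every pure Nash equilibrium is within a factor $H_m$ of the optimal welfare. We show that with production costs, even the *best* equilibrium can lose a factor linear in $n$.

For pure equilibria and all $m\ge2$, $n\ge4$, the worst-case price of stability lies between $\max\{n-2,H_m\}$ and $\max\{n,H_m\}$. Randomization does not remove the loss. We give a market with two buyers in which every mixed Nash equilibrium loses a factor $\Omega(n/\log n)$, and a market with $O(n^8)$ buyers in which every mixed Nash equilibrium loses a factor of at least $n-3$. Both markets have equilibria. The last bound is tight up to an additive $O(\log n)$.

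## 1 Introduction

If competing sellers could be steered to the best of their equilibria, would the market be efficient? For a single buyer the answer is yes. Babaioff, Nisan and Paes Leme [4] showed that the price of stability is then 1, even when items are costly to produce.

With several buyers some loss is unavoidable, since a seller may prefer a few sales at a high price to many at a low price. For $m$ submodular buyers, Borodin and Rakheja [5] showed that a market does no worse than a single monopolist can. The loss in a pure equilibrium is at most the harmonic number $H_m$, however many sellers there are.

The model of [5] includes production costs, but this welfare theorem assumes that they are zero. Taken together, the two results suggest that a market with costs should still have *some* equilibrium with a logarithmic loss, provided it has equilibria at all. We show that this is false already for two buyers, and that the best equilibrium can be almost as bad as any equilibrium of any market of the same size.

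In our examples, a buyer chooses between many small items and one costly item that replaces all of them. The small items create far more surplus, but they sell only if their sellers jointly leave the buyer enough of it. Each seller would like the others to provide this discount. It is easy to find one equilibrium in which they fail to do so. Our work lies in showing that they fail in all equilibria, including mixed ones with arbitrary price distributions.

## 2 Related results

The closest papers are [4] and [5]. For one buyer and sellers with costs, [4] shows that all equilibria are efficient under gross substitutes, and that a submodular buyer can have inefficient equilibria alongside the efficient one. So costs were known to harm the worst equilibrium.

For the best equilibrium, the strongest lower bound we know in this model is the single-seller example of [5]. It gives $H_m$, which is $3/2$ for two buyers. Caragiannis et al. [6] allow costs and study unit-demand buyer types of arbitrary volumes, for which the pure price of anarchy is the number of types. Lev et al. [10] obtain logarithmic bounds for one buyer and multi-item sellers without costs.

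Large losses are familiar when valuations have complements; see Chawla and Roughgarden [7] and Babaioff, Blumrosen and Nisan [2]. All of our valuations are submodular.

We borrow several ideas from economics. Observation 3 is Bertrand's undercutting argument; see [9] for correlated equilibria. Two of the sellers in Section 4 compete as in Varian's model of sales [11] (see also [3]), and Lemma 9 adapts the usual analysis of that model. The principle that noise leaves few players pivotal appears, for example, in [1]. Lemma 12 is in the spirit of Diamond's argument [8] that the cheapest seller always wants to charge a little more.

## 3 Preliminaries and Summary of Results

We use the unlimited supply model of [5]. Seller $i\in N$, where $|N|=n$, has cost $c_i\ge0$ per copy and posts one price $p_i\ge0$. Each buyer $j\in[m]$ has a normalized, monotone, submodular valuation $v_j$ and buys a set maximizing $v_j(S)-p(S)$. Ties go to a set of largest cardinality, and any remaining ties are broken by an arbitrary fixed measurable rule.

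We call $x_i=p_i-c_i$ the *margin* of seller $i$, and $f_j(S)=v_j(S)-c(S)$ the *net valuation* of buyer $j$. Negative margins are allowed. A seller's profit is its margin times the number of copies it sells.

If buyer $j$ buys $S_j$, the welfare is $\sum_j f_j(S_j)$, which equals total utility plus total profit. Pricing at cost achieves $OPT=\sum_j\max_S f_j(S)$.

A *mixed Nash equilibrium* is a profile of independent random prices from which no seller can deviate and increase its expected profit. A pure Nash equilibrium (PNE) is a deterministic one. We use two standard properties of mixed equilibria:

- Almost every price drawn by a seller earns that seller's equilibrium profit. We call such prices, or margins, *typical*.
- No seller gains by applying a measurable function to its own price.

A joint distribution of prices with the second property is a *correlated equilibrium*.

The *loss* of an equilibrium is $OPT$ divided by its expected welfare. For a market that has equilibria of a given kind, the *price of stability* is their smallest loss and the *price of anarchy* is their largest. All of our results concern exact equilibria.

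**Observation 1.** *Any normalized submodular functions $f_1,\dots,f_m$, monotone or not, are the net valuations of some market. If $f_j$ is additive, then so is $v_j$.*

*Proof.* Choose $c_i\ge0$ with $c_i\ge f_j(N\setminus\{i\})-f_j(N)$ for all $j$, and let $v_j(S)=f_j(S)+c(S)$. By submodularity, all marginal values of $v_j$ are nonnegative. ∎

### 3.1 Summary of results

Each lower bound in the table holds for *every* equilibrium of the stated kind, in a market that has such an equilibrium. Each upper bound holds for all markets.

| Equilibria | Buyers | Lower bound on the loss | Upper bound (Theorem 15) |
|---|---|---|---|
| pure | $2$ | arbitrarily close to $n-2$ (Example 2) | $n$ |
| mixed | $2$ | $\Omega(n/\log n)$ (Theorem 4) | $n+O(\log n)$ |
| mixed | $O(n^8)$ | $n-3$ (Theorem 10) | $n+O(\log n)$ |
| correlated | $O(n^2)$ | $\Omega(n/\log n)$ (Theorem 14) | $n+O(\log n)$ |

The lower bounds extend to larger $m$ by adding buyers whose valuation is zero. We begin with the pure case, which has a short proof.

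**Example 2.** Let $k=n-2\ge2$ and $\epsilon>0$. There is a set $Y$ of $k$ items of cost $0$, and two items $z,z'$ of cost $k$. Buyer 2 is additive, with value $k+2\epsilon$ for $z$, value $k$ for $z'$, and value $0$ for the items of $Y$. Buyer 1 has the following coverage valuation, which is submodular.

| sets | $S\subseteq Y$ | $z'\in S,\ z\notin S$ | $z\in S$ |
|---|---|---|---|
| $v_1(S)$ | $\lvert S\rvert$ | $k+1$ | $k+1+3\epsilon$ |

This market has a PNE, and every PNE has loss at least $(n-2)/(1+5\epsilon)$.

*Proof.* Let the items of $Y$ have price 1, and let $x_z=2\epsilon$ and $x_{z'}=0$. Both buyers buy $z$, and buyer 1 has utility $1+\epsilon$. No other seller can sell at a positive margin. Seller $z$ earns $4\epsilon$, and would earn at most $3\epsilon$ at a higher margin. So this is a PNE.

In any PNE, $x_z,x_{z'}\ge0$, since buyer 2 would buy at a negative margin. Suppose that buyer 1 buys neither $z$ nor $z'$. Then $z$ sells only to buyer 2, so $x_z=2\epsilon$. The best set meeting $\{z,z'\}$ gives buyer 1 utility $1+\epsilon$, and hence
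$$\sum_{i\in Y}(1-p_i)^+\ge1+\epsilon .$$
If the inequality is strict, a seller in $Y$ with $p_i<1$ gains by raising its price slightly. If it is an equality, $z$ gains by lowering its margin slightly and selling two copies.

So buyer 1 buys $z$ or $z'$, and the welfare is at most $1+5\epsilon$. On the other hand, $OPT\ge k$. ∎

This argument relies on an exact tie, which sellers can avoid by randomizing. Mixed equilibria need different constructions.

## 4 Mixed equilibria in the case of two buyers

We first record a form of Bertrand competition that is used here and in Section 5. A buyer regards $z$ and $z'$ as *twins* if, for all $S\subseteq N\setminus\{z,z'\}$,
$$f_j(S\cup\{z\})=f_j(S\cup\{z'\})\ge f_j(S\cup\{z,z'\}).$$

**Observation 3.** *Let $h\ge0$. Suppose that every buyer either regards $z,z'$ as twins or never buys either of them at a margin above $h$. Then in every correlated equilibrium, almost surely neither is sold at a margin above $h$.*

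*Proof.* A buyer who buys one of the two at a margin above $h$ buys only that one, and its margin is the smaller of the two (possibly tied).

Suppose that such sales have positive probability. Let $\bar t>h$ be the essential supremum of their margins, which is finite. Fix $t$ with $\max\{h,\bar t/2\}<t<\bar t$. For each of the two sellers, consider the deviation $x\mapsto\min\{x,t\}$.

Let $E$ be the event that one of them sells at a margin above $t$. It has positive probability. On $E$ both margins exceed $t$, and some $d\ge1$ buyers buy one of the two items, for a total profit of at most $\bar t d$. Either seller, deviating alone, would sell to all $d$ of these buyers. So on $E$ the two gains sum to at least $(2t-\bar t)d>0$.

Outside $E$, a seller whose margin is changed was earning nothing, so it does not lose. Hence one of the two deviations is profitable. ∎

**Theorem 4.** *For every $n\ge6$ there is a market with $n$ sellers with production costs, one submodular buyer and one additive buyer, such that a mixed Nash equilibrium exists and every mixed Nash equilibrium has loss $\Omega(n/\log n)$.*

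We prove the theorem using Lemmas 5–9. Let $k=n-3$ and $h=400H_k$. The sellers are a set $Y$ of $k$ small sellers, a large seller $g$, and a pair $Z=\{z,z'\}$. The net valuations are
$$
\begin{aligned}
f_1(S)&=|S\cap Y|+30h\cdot\mathbf 1[g\in S]+32h\min\{1,|S\cap Z|\}-33h\,|S\cap Z|\,|S\setminus Z|,\\
f_2(S)&=30h\cdot\mathbf 1[g\in S]+h\,|S\cap Z| .
\end{aligned}
$$
Each term of $f_1$, taken with its sign, is submodular, and $f_2$ is additive. So Observation 1 applies.

Buyer 1 will choose between $Y\cup\{g\}$ and $Z$. The role of $g$ is to ensure that whenever $Y\cup\{g\}$ has a real chance of being chosen, it is chosen at least half the time. The role of the pair is to ensure that it is rarely chosen by a narrow lead. A small seller then has too little reason to offer a discount.

For nonnegative margins, define
$$s_i=(1-x_i)^+\ \ (i\in Y),\qquad \sigma=\sum_{i\in Y}s_i,\qquad \gamma=(30h-x_g)^+,\qquad \mu=\min\{x_z,x_{z'}\}.$$
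Buyer 1 never buys a set meeting both $Z$ and its complement, since dropping the part in $Z$ is strictly better. The best subset of $Y\cup\{g\}$ gives utility $\sigma+\gamma$, and the best nonempty subset of $Z$ gives $32h-\mu$. The *lead* of the former is
$$\Delta=\sigma+\gamma+\mu-32h .$$

- If $\Delta>0$, buyer 1 buys every $i\in Y$ with $x_i\le1$, and also buys $g$ if $x_g\le30h$.
- If $\Delta<0$ and $\mu>0$, buyer 1 buys a single item, namely a member of $Z$ with margin $\mu$.

**Lemma 5.** *The market has a mixed Nash equilibrium.*

*Proof.* Let $x_i=1$ for $i\in Y$ and $x_g=30h$. Let $x_z,x_{z'}$ be independent, each with $\Pr[x\ge t]=h/t-1$ on $[h/2,h]$.

Buyer 1 has utility at least $31h$ from $Z$, so no single seller in $Y\cup\{g\}$ can attract this buyer at a nonnegative margin. These sellers already earn as much as they can from buyer 2.

A member of $Z$ earns $t(1+h/t-1)=h$ at any $t\in[h/2,h]$. It earns less below $h/2$ and nothing above $h$. ∎

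For the rest of this section, fix an arbitrary mixed Nash equilibrium.

**Lemma 6.** *Almost surely, all margins are nonnegative, $x_g\in[15h,30h]$, and $x_z,x_{z'}\in[h/2,h]$.*

*Proof.* At a negative margin a seller sells to buyer 2 and makes a loss.

Seller $g$ can secure $30h$ from buyer 2. It sells at most two copies, and none at a margin above $30h$.

Each member of $Z$ can secure $h$ from buyer 2. It sells at most two copies, and by Observation 3 it sells none at a margin above $h$. ∎

Let $W$ be the event that buyer 1 buys nothing from $Z$, and let $\pi=\Pr[W]$. On $W$ we have $\Delta\ge0$. Our goal is to show that $\pi\le1/k$. Let
$$P=|\{i\in Y:s_i\ge\Delta\}|.$$
On $W$, this counts the small sellers whose discount may be pivotal.

**Lemma 7.** *We have $16h\,\pi\le\mathbb E[P\,\mathbf 1_W]$. Moreover, if $W$ occurs and $P\ge r\ge1$, then $\sigma\le32h$ and $\Delta\le\min\{1,32h/r\}$.*

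*Proof.* Seller $i\in Y$ earns at most $\mathbb E[(1-s_i)\mathbf 1_W]$. By deviating to margin 1 it earns at least
$$\Pr[\Delta>s_i]=\pi-\Pr[W,\ s_i\ge\Delta].$$
Therefore $\mathbb E[s_i\mathbf 1_W]\le\Pr[W,\ s_i\ge\Delta]$. Summing over $i$ gives $\mathbb E[\sigma\mathbf 1_W]\le\mathbb E[P\mathbf 1_W]$. On $W$ we have $\sigma\ge32h-\gamma-\mu\ge16h$, which proves the first claim.

If $W$ occurs and $P\ge r\ge1$, then $\Delta\le1$ and $r\Delta\le\sigma$. Also $\sigma=32h+\Delta-\gamma-\mu\le32h$, because $\mu\ge1$. ∎

Let $\bar\sigma=\mathbb E\sigma$, and note that $\sigma$ is a sum of independent variables in $[0,1]$. If $\bar\sigma>64h$, then Lemma 7 and the Chernoff bound give
$$16h\,\pi\le k\Pr[\sigma\le\bar\sigma/2]\le ke^{-8h}\le1/k,$$
and our goal is reached. So assume that $\bar\sigma\le64h$. The variance of $\sigma$ is at most $\bar\sigma$, and Bernstein's inequality gives
$$\Pr[|\sigma-\bar\sigma|\ge h]\le2\exp\Big(-\frac{h^2}{128h+2h/3}\Big)\le 2k^{-3}\le k^{-2}\le\frac19. \tag{1}$$

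Call $g$ *active* if $\bar\sigma+\gamma\ge30h$. This event depends only on $x_g$. Let $\beta$ be its probability. Note that
$$g\text{ inactive and }\sigma<\bar\sigma+h\quad\Longrightarrow\quad\sigma+\gamma<31h\quad\Longrightarrow\quad\Delta<0. \tag{2}$$

**Lemma 8.** $\beta\le2\pi$.

*Proof.* Fix a typical margin $x_g$ at which $g$ is active. It earns at most $x_g(1+\Pr[W\mid x_g])$.

Lowering this margin by $3h$ makes the lead positive whenever $\sigma>\bar\sigma-h$. By (1) and $x_g\ge15h$, the lower margin earns at least
$$(x_g-3h)\Big(2-\frac19\Big)\ge\frac45\cdot\frac{17}9\,x_g\ge\frac32x_g .$$
Hence $\Pr[W\mid x_g]\ge1/2$. Integrating over the active margins gives $\pi\ge\beta/2$. ∎

The next lemma bounds the probability of a narrow lead. It is essential that the bound is proportional to $\beta$, however small $\beta$ is.

**Lemma 9.** *For $0<\delta\le1$, we have $\Pr[W,\ g\text{ active},\ \Delta\le\delta]\le48\beta\delta/h$.*

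*Proof.* **Case $\beta\ge1/2$.** Take $\delta'\in(\delta,2]$, and let one member of $Z$ always lower its margin by $\delta'$. It keeps its customers and loses at most $2\delta'$ on them. If $W$ occurs, $\Delta\le\delta$, and its margin was $\mu$, then it also gains buyer 1, at a margin of at least $h/4$.

Neither member profits from this deviation. Adding the two inequalities gives
$$\frac h4\Pr[W,\ \Delta\le\delta]\le4\delta'.$$
Letting $\delta'\to\delta$, the probability is at most $16\delta/h\le32\beta\delta/h$.

**Case $\beta<1/2$.** We show that $x_z$ and $x_{z'}$ each fall in any interval of length $\delta$ with probability at most $24\delta/h$. Then $\mu$ does so with probability at most $48\delta/h$. Since $\mu$ is independent of $(\sigma,\gamma)$, the lemma follows by conditioning on $(\sigma,\gamma)$.

Let $\Theta=32h-\sigma-\gamma$. For $t\in(0,h]$, define
$$a(t)=\Pr[\Theta\ge t],\qquad A(t)=\Pr[x_z\ge t],\qquad A'(t)=\Pr[x_{z'}\ge t].$$
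By (1) and (2), $a(t)\ge\frac12\cdot\frac89\ge\frac13$. Let $R,R'\le2h$ be the equilibrium profits of $z$ and $z'$.

At margin $t$, seller $z$ sells to buyer 2. It sells to buyer 1 only if $t\le\Theta$ and $t\le x_{z'}$, and it does so whenever both inequalities are strict. Considering deviations that approach $t$ from below, we obtain
$$t\big(1+a(t)A'(t)\big)\le R,\qquad t\big(1+a(t)A(t)\big)\le R'. \tag{3}$$
The first is an equality when $t$ is typical for $z$, and the second when $t$ is typical for $z'$.

*The profits are equal.* Let $t_0$ be the essential infimum of $x_z$. Then $A(t_0)=1$, so $R'\ge t_0(1+a(t_0))$. Every typical $t\ge t_0$ satisfies $R\le t(1+a(t_0))$. Letting $t\to t_0$ gives $R\le R'$. By symmetry, $R=R'$.

*The distributions are equal.* Suppose that $A(t_1)>A'(t_1)$. For every $u\ge0$ we have $\Pr[A(x_z)\le u]\le u$. So with probability at least $A(t_1)-A'(t_1)>0$, both $x_z\ge t_1$ and $A(x_z)>A'(t_1)$ hold. Hence some $t$ typical for $z$ has $A(t)>A'(t)$. At this $t$, (3) gives $R'>R$, a contradiction. By symmetry, $A=A'$.

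*There are no atoms.* An atom $t$ would be an atom for both sellers, and typical for both. Each would then earn its bound in (3). So each would sell to buyer 1 almost surely on the event $\{x_z=x_{z'}=t\le\Theta\}$. This event has positive probability, but buyer 1 never buys both items.

*The density is bounded.* Let $h/2\le t<t'$, where $t'$ is typical for $z$. Using (3), $A=A'$ and $a(t)\ge a(t')$, we get
$$a(t)\big(A(t)-A(t')\big)\le\frac Rt-\frac R{t'}\le\frac{8(t'-t)}h .$$
Thus $\Pr[t\le x_z<t']\le24(t'-t)/h$. Given an interval in $[h/2,h]$ of positive probability, take $t$ to be its left end and let $t'$ approach the supremum of its typical points. Since there are no atoms, this gives the required bound. ∎

*Proof of Theorem 4.* By (1) and (2), $\Pr[W,\ g\text{ inactive}]\le k^{-2}$. Lemmas 7, 9 and 8 now give
$$
\begin{aligned}
16h\,\pi&\le\frac1k+\sum_{r=1}^k\Pr\big[W,\ g\text{ active},\ \Delta\le\min\{1,32h/r\}\big]\\
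&\le\frac1k+1536\,\beta H_k\ \le\ \frac1k+3072\,\pi H_k .
\end{aligned}
$$
Since $16h=6400H_k$, it follows that $\pi\le1/k$.

Buyer 2 contributes at most $32h$ to the welfare, and buyer 1 contributes at most $32h+k\mathbf 1_W$. So the expected welfare is at most $64h+1=O(\log n)$, whereas $OPT\ge k=n-3$. ∎

## 5 The case of many buyers

With polynomially many buyers we can remove the logarithm and obtain the correct leading constant.

**Theorem 10.** *For every $n\ge7$ there is a market with $n$ sellers, only two of whom have a nonzero cost, and $O(n^8)$ buyers with coverage valuations, such that a PNE exists and every mixed Nash equilibrium has loss at least $n-3$.*

We prove the theorem using Observation 11 and Lemma 12. Let $k=n-2$. Choose integers $b$ and $L$ with
$$L=48kb^3,\qquad b\ge12k^2H_L .$$
This is possible with $b=O(k^2\log k)$, and then $L=O(n^8)$. Let $w_r=(L/r)^{2/3}$ for $r\in[L]$.

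There is a set $Y$ of $k$ items of cost 0, and a pair $Z=\{z,z'\}$ of items of cost $c=kw_1$. Buyer $r\in[L]$ has the coverage valuation
$$v_r(S)=\begin{cases}w_r|S|&\text{if }S\subseteq Y,\\ c+w_r&\text{if }S\cap Z\ne\emptyset.\end{cases}$$
One further buyer, buyer 0, has value $c+1$ for any set meeting $Z$ and value 0 otherwise.

Pricing $Z$ at cost and every item of $Y$ above $w_1$ is a PNE, since no single seller can then sell at a positive margin.

**Observation 11.** *In every correlated equilibrium, $x_z=x_{z'}=0$ almost surely.*

*Proof.* By Observation 3 with $h=0$, neither item is sold at a positive margin. Expected profits are nonnegative, so both are zero, and neither item is sold at a negative margin.

Buyer 0 buys a cheapest member of $Z$ whenever its margin is below 1. Hence both margins are nonnegative. If one of them exceeded some $\epsilon\in(0,1)$ with positive probability, the other seller would earn a positive profit at margin $\epsilon$. ∎

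So buyer $r$ can always obtain utility $w_r$ from $Z$. For prices $\mathbf p$ on $Y$, define
$$w^*(\mathbf p)=\min_{A\subseteq Y,\ |A|\ge2}\frac{p(A)}{|A|-1}.$$

- If $w_r>w^*$, then some subset of $Y$ gives utility above $w_r$, and buyer $r$ buys $\{i\in Y:p_i\le w_r\}$.
- If $w_r<w^*$, then buyer $r$ buys no item of $Y$ that has a positive price, and contributes at most $w_r$ to the welfare.

Let $G(t)=L\min\{1,t^{-3/2}\}$, with $G(0)=L$. At most $G(t)$ buyers have $w_r\ge t$, and at least $G(t)-1$ have $w_r>t$. Hence, for $i\in Y$,
$$p_i\big(G(\max\{p_i,w^*\})-1\big)\ \le\ \text{profit of }i\ \le\ p_i\,G(\max\{p_i,w^*\}). \tag{4}$$
Put $B=b^2$, and note that $G(2B)\ge16k$.

The function $G$ has elasticity $3/2$ above $t=1$, so a monopolist would keep its price low. But when the cheapest seller raises its price by some small fraction, $w^*$ rises by at most half that fraction. This seller therefore faces an elasticity of at most $3/4$, and it wants to charge more.

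**Lemma 12.** *In every mixed Nash equilibrium, some seller in $Y$ sets a price above $B$ with positive probability.*

*Proof.* Suppose not. Then $w^*\le2B$ almost surely. By (4), each seller in $Y$ can earn at least 1 at price 1, so its price is almost surely at least $1/L$.

Let $a>0$ be the smallest essential infimum of these sellers' prices, attained by seller $i$. Let $a'=a(1+1/k)$. Consider any prices in $[a,B]$ with $p_i\le a'$. We have
$$w^*\ge\frac{ak}{k-1}\ge a',$$
so seller $i$ earns at most $p_iG(w^*)$.

Now raise $p_i$ to $a'$. A set $A$ attaining $w^*$ has $p(A)\ge2a$, and its price grows by at most $a/k$. So $w^*$ grows by a factor of at most $1+\frac1{2k}$, and $G(w^*)$ is multiplied by at least $1-\frac3{4k}$. By (4) and $G(w^*)\ge16k$, the new profit is at least
$$a'\Big(\Big(1-\frac3{4k}\Big)G(w^*)-1\Big)\ge\rho\,a\,G(w^*),\qquad\text{where }\rho=\Big(1+\frac1k\Big)\Big(1-\frac{13}{16k}\Big).$$
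Here $w^*$ denotes the value before the change.

Since $k\ge5$, we have $1<\rho<1+1/k$. Thus every price in $[a,\rho a)$ is strictly worse than $a'$ against almost all prices of the other sellers. But seller $i$ uses such prices with positive probability, a contradiction. ∎

*Proof of Theorem 10.* Fix a mixed Nash equilibrium, and let $i$ be the seller given by Lemma 12. It has a typical price above $B$. By (4), its equilibrium profit is at most
$$\sup_{t>B}tG(t)=L/b.$$

Let $1\le\theta\le B$. If seller $i$ deviates to price $\theta$, then $w^*$ increases by at most $\theta$. So whenever the equilibrium prices have $w^*\le\theta$, the deviation earns at least
$$\theta\big(G(2\theta)-1\big)\ge\frac{\theta\,G(2\theta)}2\ge\frac L{6\sqrt\theta}.$$
It follows that
$$\Pr[w^*\le\theta]\le6\sqrt\theta/b.$$
This bound holds trivially for $\theta>B$ as well.

Let $T=\sum_rw_r\ge L$. The expected welfare is at most
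$$1+T+\sum_{r=1}^Lkw_r\Pr[w^*\le w_r]\le1+T+\frac{6k}b\sum_{r=1}^Lw_r^{3/2}=1+T+\frac{6kLH_L}b .$$
By the choice of $b$, this is at most $1+T+\frac L{2k}\le(1+\frac1k)T$. Since $OPT\ge kT$, the loss is at least $k/(1+1/k)\ge k-1=n-3$. ∎

If the two sellers of $Z$ are removed, all buyers become additive and price 1 is the unique optimal price for each seller in $Y$. The only equilibrium then has welfare $kT$. This gives the following corollary.

**Corollary 13.** *For every $n\ge7$ there is a market with $n-2$ sellers whose unique equilibrium is efficient, and in which the entry of two sellers of a costly substitute reduces the welfare of every mixed Nash equilibrium by a factor of at least $n-3$. This happens although the entrants sell at cost.*

### 5.1 Correlated equilibria

The proofs above use independence. A simpler market shows that a mediator cannot restore a logarithmic guarantee either.

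**Theorem 14.** *For every $n\ge4$ there is a market with $n$ sellers with production costs and $O(n^2)$ buyers with coverage valuations, such that a PNE exists and every correlated equilibrium has loss $\Omega(n/\log n)$.*

*Proof.* Keep $Y$, $Z$ and buyer 0, but now take $c=k$ and $L=k^2$. For $r\in[L]$, let $v_r(S)=|S|$ if $S\subseteq Y$, and $v_r(S)=k+2\ln r$ otherwise.

Pricing $Z$ at cost and $Y$ at 1 is a PNE. Indeed, buyer 1 buys $Y$, and no single seller in $Y$ can attract a second paying buyer, because $2\ln2>1$.

Fix a correlated equilibrium. The proof of Observation 11 applies unchanged. Let
$$s_i=(1-p_i)^+,\qquad\sigma=\sum_{i\in Y}s_i,\qquad D(\sigma)=\min\{L,e^{\sigma/2}\}.$$
At most $D(\sigma)$ buyers weakly prefer their best subset of $Y$ to $Z$, and at least $D(\sigma)-1$ strictly prefer it. The deviation of seller $i$ to price 1 therefore gives
$$\mathbb E[(1-s_i)D(\sigma)]\ge\mathbb E[D(\sigma-s_i)]-1\ge\mathbb E[(1-s_i/2)D(\sigma)]-1 .$$
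So $\mathbb E[s_iD(\sigma)]\le2$, and summing over $i$ gives $\mathbb E[\sigma D(\sigma)]\le2k$.

Since $D(\sigma)\le2+\sigma D(\sigma)$, we have $\mathbb E[D(\sigma)]\le2k+2$. The expected welfare is thus at most
$$1+2L\ln L+k(2k+2)=O(k^2\log k),$$
whereas $OPT\ge k^3$. ∎

## 6 Upper bounds for arbitrary costs

We now show that these examples are close to the worst possible.

**Theorem 15.** *Consider any market with $n$ sellers, arbitrary costs and $m$ submodular buyers. Every PNE has loss at most $\max\{n,H_m\}$. Every correlated equilibrium, and hence every mixed Nash equilibrium, has loss at most $n+4+\ln(m(n+1))$.*

*Proof.* Let $a_{ij}=\max\{0,f_j(\{i\})\}$. By submodularity, $OPT\le\sum_{i,j}a_{ij}$.

Let $U_j\ge0$ be the realized utility of buyer $j$, and let $u_j=\mathbb EU_j$. Let $R_i\ge0$ be the expected profit of seller $i$. The expected welfare is $U+R$, where $U=\sum_ju_j$ and $R=\sum_iR_i$.

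If seller $i$ deviates to a margin $t>0$, then buyer $j$ buys item $i$ whenever $a_{ij}-t>U_j$. This is because no set without $i$ gives utility above $U_j$.

*Pure equilibria.* By the preceding remark, the $r$-th largest of the numbers $(a_{ij}-U_j)^+$, for $j\in[m]$, is at most $R_i/r$. This is the harmonic counting used in [5]. Hence $\sum_ja_{ij}\le U+H_mR_i$, and summing over $i$ gives
$$OPT\le nU+H_mR\le\max\{n,H_m\}(U+R).$$

*Correlated equilibria.* Fix $i$, and let $J_i$ be the set of buyers with $\sqrt{a_{ij}}>(1+1/n)\sqrt{u_j}$. For $j\in J_i$, put
$$q_{ij}=1-\sqrt{u_j/a_{ij}}>\frac1{n+1}.$$
For all other $j$, put $q_{ij}=0$.

If $0<t<q_{ij}a_{ij}$, then $a_{ij}-t>\sqrt{u_ja_{ij}}$. By Markov's inequality, buyer $j$ then buys at margin $t$ with probability at least $q_{ij}$. Therefore
$$Q(t):=\sum_{j:\ q_{ij}a_{ij}>t}q_{ij}\le\min\{m,R_i/t\}.$$
A nonzero value of $Q$ exceeds $1/(n+1)$, so $Q(t)=0$ for $t>(n+1)R_i$. Writing $\Lambda=1+\ln(m(n+1))$, we obtain
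$$\sum_jq_{ij}^2a_{ij}=\int_0^\infty Q(t)\,dt\le\Lambda R_i .$$

For all $i$ and $j$ we have $\sqrt{a_{ij}}\le(1+1/n)\sqrt{u_j}+q_{ij}\sqrt{a_{ij}}$. The triangle inequality in $\mathbb R^{nm}$, followed by the Cauchy–Schwarz inequality, gives
$$OPT\le\Big((1+1/n)\sqrt{nU}+\sqrt{\Lambda R}\Big)^2\le\Big(\frac{(n+1)^2}n+\Lambda\Big)(U+R)\le(n+3+\Lambda)(U+R).$$
∎

For any $n$, the additive example of [5] has a unique equilibrium, whose loss is arbitrarily close to $H_m$. Combining it with Example 2 and Theorem 15 gives the following corollary.

**Corollary 16.** *Let $n\ge4$ and $m\ge2$. Over markets with production costs and submodular buyers that have a PNE, the suprema of the pure price of stability and of the pure price of anarchy both lie between $\max\{n-2,H_m\}$ and $\max\{n,H_m\}$.*

## 7 Conclusion and Open problems

The welfare guarantee of [5] depends on free production, and the efficient equilibrium of [4] depends on there being one buyer. When both assumptions are dropped, the worst-case loss is linear or nearly linear in the number of sellers, whichever equilibrium is selected.

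Three questions remain. First, Theorems 4 and 14 are a factor of $\log n$ below the upper bound. Is the right order $n$ or $n/\log n$ for mixed equilibria with two buyers, and for correlated equilibria with polynomially many buyers?

Second, all of our examples have one item that replaces many, which violates the gross substitutes condition. Does a bound of $O(\log m)$ hold for mixed equilibria with costs when all buyers have gross substitutes valuations?

Third, the deviation in Lemma 12 is only guaranteed to raise a seller's profit by a fraction of order $1/n$. It would be interesting to know how quickly the price of stability falls when sellers ignore small relative gains.
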